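\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{A Prequential Test for Stationary Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a prequential test that passes correct forecasts with high probability whenever the data are stationary, and that no uninformed forecaster can manipulate. More generally, consider a nontrivial compact convex class of theories whose extreme points are identified by the data. Such tests exist if the extreme points are dense, and do not exist if they form a closed set.
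\end{abstract}

\maketitle

\section{Introduction}

Every day Bob announces probabilities for tomorrow's outcome. Alice records the announcements and the outcomes, and wants to decide from this record whether Bob knows the law of the data. A test that uses nothing else is called \emph{prequential} (Dawid (1984)). If Alice insists on passing an informed Bob whatever the law may be, her task is hopeless: a Bob who knows nothing can randomize his forecasts and pass as well. Foster and Vohra (1998) proved this for calibration, Sandroni (2003) for all finite tests, and Shmaya (2008) for all prequential tests, including those that read the entire infinite record.

Alice may be willing to assume something about the data. She then needs to protect the informed expert only when the law belongs to some class, called a paradigm. The demanding paradigms are the compact and convex ones. Such a paradigm contains the belief of every Bayesian who has a prior over it, so Alice must pass each of these Bayesians with high probability by his own reckoning, and the minimax theorem defeats all her finite tests. Sandroni and Shmaya (2013) found a non-manipulable prequential test for one such paradigm, the exchangeable processes with two outcomes. In that paradigm the forecasts along a single path determine all the moments of Bob's prior, and hence his whole theory. Their result also requires the uninformed Bob to choose an exchangeable theory before the data arrive.

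This leaves open whether prequential testing is possible under an assumption that is weak enough for general time series, and against a Bob who forecasts in any way he likes. We show that it is, and that stationarity alone suffices. For every $\epsilon>0$ there is a prequential test that passes every stationary theory with probability at least $1-\epsilon$ on its own data. For every randomized forecasting scheme, stationary or not, there is a Markov chain of finite order on which the scheme passes with probability as small as we please. These chains are dense among all stationary processes.

The test does not try to recover Bob's theory. It uses the fact that an ergodic process can imitate a mixture $\beta\sigma+(1-\beta)\rho$ of two other ergodic processes for an arbitrarily long time. Take $\beta$ small. Under an imitator the data look like $\sigma$ with probability about $\beta$, and eventually stop doing so. Suppose that Bob gave probability about $\beta$ to data that look like $\sigma$, and that the data look like $\sigma$ forever. From his forecasts Alice can compute the weight that his theory puts on $\sigma$ itself. If this weight uses up a noticeable part of $\beta$, then a stationary Bob has revealed that he gives the imitators probability noticeably less than one. Alice learns this although the imitators live mostly on paths that she never sees.

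We repeat the construction inside each imitator, many times over. A stationary theory loses a fixed fraction of its remaining mass at every such revelation. It is therefore rarely caught making one, and Alice can afford to reject whenever this happens. An uninformed Bob has two ways to avoid the revelation. He can inflate the probability $\beta$, which a likelihood ratio detects. Or he can predict that the imitation will end. But then he has to say when, and he is refuted by imitators that last longer.

The argument needs only that the ergodic processes are dense in the paradigm. We also prove a converse: if the extreme points of the paradigm form a closed set and are identified by the data, then every prequential test is manipulable. This extends Shmaya's theorem. It also shows that the exchangeable paradigm is no longer testable once Bob is free to forecast as he likes. For data indexed by a countable group and invariant under translations, the two results give a complete answer: testing is possible if and only if the group does not have Kazhdan's property (T).

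\section{Setup}\label{setup}

Fix a finite set $S$ of at least two \emph{outcomes} and let $\Omega=S^\N$, where $\N=\{0,1,\dots\}$. A \emph{theory} is an element of the space $\Delta(\Omega)$ of Borel probability measures on $\Omega$, which carries the weak-$^\ast$ topology. A \emph{paradigm} is a subset of $\Delta(\Omega)$. A theory is \emph{stationary} if it is invariant under the shift.

For $x\in\Omega$ let $x^n=(x_0,\dots,x_{n-1})$. We identify a word $w\in S^n$ with the cylinder of realizations that begin with $w$. An event is \emph{determined by time $n$} if it is a union of such cylinders. The events determined by some finite time are the clopen sets. We write
\[
\|\mu-\nu\|_n=\max_{A\subseteq S^n}|\mu(A)-\nu(A)|.
\]

A \emph{prequential test} is a Borel map $T:(\Delta(S)\times S)^\N\to\{\text{FAIL},\text{PASS}\}$. A theory $\nu$ \emph{passes over} $x$ if $\nu(x^n)>0$ for all $n$ and $T(p_0,x_0,p_1,x_1,\dots)=\text{PASS}$, where $p_n=\nu(\cdot\mid x^n)$ is the forecast of $x_n$. Let $A_\nu$ be the set of realizations over which $\nu$ passes.

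\begin{definition}
A test \emph{accepts the data generating process in $\Gamma$ with probability $1-\epsilon$} if $\nu(A_\nu)\ge1-\epsilon$ for all $\nu\in\Gamma$.
\end{definition}

A \emph{strategy} of the uninformed Bob is a distribution $\zeta$ over $\Delta(\Omega)$. This covers every way of randomizing the forecasts day by day. When the data are generated by $\mu$, the strategy passes with probability
\[
\Pi(\zeta,\mu)=\int\mu(A_\nu)\,\zeta(\mathrm d\nu).
\]

\begin{definition}\label{def:testable}
A test is \emph{$\epsilon$-manipulable on $\Gamma$} if some strategy $\zeta$ has $\Pi(\zeta,\mu)>1-\epsilon$ for all $\mu\in\Gamma$. The paradigm $\Gamma$ is \emph{prequentially testable} if for every $\epsilon>0$ some prequential test accepts the data generating process in $\Gamma$ with probability $1-\epsilon$ and satisfies
\[
\inf_{\mu\in\Gamma}\Pi(\zeta,\mu)=0\quad\text{for every strategy }\zeta.
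\]
\end{definition}

We do not require that $\zeta(\Gamma)=1$. Alice sees forecasts along one path only, so she has no means of checking that Bob committed to a theory in $\Gamma$ at the outset.

\begin{definition}
A paradigm $\Gamma$ is \emph{identifiable} if it is compact and convex and there is a Borel map $L:\Omega\to\Gamma$ such that $\mu(L=\mu)=1$ for every extreme point $\mu$ of $\Gamma$.
\end{definition}

The stationary paradigm is identifiable. Its extreme points are the ergodic theories, and $L(x)$ is given by the limiting frequencies of words in $x$ whenever these exist. The exchangeable paradigm and the paradigm of all theories are identifiable too. Their extreme points are the i.i.d.\ theories and the point masses, respectively.

\section{Results}

\subsection{Previous results}

The general impossibility theorem is the following.

\begin{proposition}[Shmaya (2008)]\label{prop:shmaya}
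A prequential test that accepts the data generating process in $\Delta(\Omega)$ with probability $1-\epsilon$ is $(\epsilon+\theta)$-manipulable on $\Delta(\Omega)$ for every $\theta>0$.
\end{proposition}

The positive result closest to ours concerns exchangeable theories.

\begin{proposition}[Sandroni and Shmaya (2013)]\label{prop:ss}
Let $S=\{0,1\}$ and let $\Gamma$ be the exchangeable paradigm. Some prequential test accepts the data generating process in $\Gamma$ with probability $1$ and has the following property: if $\zeta(\Gamma)=1$, then $\Pi(\zeta,\mu)=0$ for all $\mu$ in a co-meager subset of $\Gamma$.
\end{proposition}

Other positive results relax the problem in one of two ways. Dekel and Feinberg (2006), Olszewski and Sandroni (2009b), Al-Najjar et al.\ (2010) and Pomatto (2021) allow the test to use more of Bob's theory than his forecasts along the realized path. Stewart (2011) and Feinberg and Lambert (2015) give prequential tests that may fail the informed expert on a meager set of theories. The stationary theories are themselves a meager subset of $\Delta(\Omega)$, so that guarantee does not protect them.

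\subsection{New results}

\begin{theorem}\label{thm:stationary}
Let $\Gamma$ be the paradigm of all stationary theories, let $\cP$ be a set of ergodic theories that is dense in $\Gamma$, and let $\epsilon>0$. There is a prequential test such that
\begin{enumerate}
\item the test accepts the data generating process in $\Gamma$ with probability $1-\epsilon$;
\item for every strategy $\zeta$ and every $\theta>0$, the set $\{\mu\in\cP:\Pi(\zeta,\mu)<\theta\}$ is dense in $\Gamma$.
\end{enumerate}
In particular, the stationary paradigm is prequentially testable.
\end{theorem}

One may take for $\cP$ the stationary Markov chains of finite order with positive transition probabilities. To approximate a stationary theory on $S^n$, mix it with a little of the uniform i.i.d.\ theory and take the chain of order $n-1$ with the resulting marginal on $S^n$. One may also take the uniform distributions on periodic orbits (Parthasarathy (1961)). Consequently every paradigm of stationary theories that contains one of these two classes is prequentially testable. Examples are the mixtures of stationary Markov chains of unknown order and the mixtures of stationary mixing processes.

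Theorem~\ref{thm:stationary} is a special case of the next result.

\begin{theorem}\label{thm:dense}
Let $\Gamma$ be identifiable, and let $\cP$ be a set of at least two extreme points of $\Gamma$ whose closure is convex. For every $\epsilon>0$ there is a prequential test that accepts the data generating process in $\Gamma$ with probability $1-\epsilon$ and for which $\{\mu\in\cP:\Pi(\zeta,\mu)<\theta\}$ is dense in $\cP$, for every strategy $\zeta$ and every $\theta>0$.
\end{theorem}

When the extreme points form a closed set, the impossibility theorem survives with no loss in the constant.

\begin{theorem}\label{thm:closed}
Let $\Gamma$ be an identifiable paradigm whose set of extreme points is closed. A prequential test that accepts the data generating process in $\Gamma$ with probability $1-\epsilon$ is $(\epsilon+\theta)$-manipulable on $\Gamma$ for every $\theta>0$.
\end{theorem}

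Let $G$ be a countably infinite group. Suppose that binary outcomes are indexed by $G$ and observed in some fixed order, and let $\Gamma_G$ be the paradigm of theories that are invariant under left translations. It is identifiable by the ergodic decomposition theorem for countable groups (Varadarajan (1963)). Glasner and Weiss (1997) proved that the extreme points of $\Gamma_G$ form a closed set if $G$ has Kazhdan's property (T), and a dense set otherwise. Theorems~\ref{thm:dense} and~\ref{thm:closed} therefore give the following.

\begin{corollary}
The paradigm $\Gamma_G$ is prequentially testable if and only if $G$ does not have property \textup{(T)}.
\end{corollary}

For instance, stationary random fields on $\mathbb Z^d$ are prequentially testable. See Austin (2008) and Ibarluc\'ia (2026) for other symmetry classes whose extreme points are known to be closed or dense.

\subsection{Additional comments}

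\subsubsection*{Commitment}
Theorem~\ref{thm:closed} contains Proposition~\ref{prop:shmaya}, and it also applies to the exchangeable paradigm. Hence the restriction $\zeta(\Gamma)=1$ cannot be removed from Proposition~\ref{prop:ss}, whichever test is used. Theorem~\ref{thm:stationary} needs no such restriction.

\subsubsection*{The infinite horizon}
Our test has three rejection rules. Two of them reject in finite time and are valid for all theories. Only the third uses the paradigm, and only the third needs the infinite record. Some use of the infinite record is unavoidable, because tests that reject in finite time are manipulable on compact convex paradigms (Olszewski and Sandroni (2009a)).

\subsubsection*{What is not proved}
In two respects Theorem~\ref{thm:stationary} gives less than Proposition~\ref{prop:ss}. The informed expert passes with probability $1-\epsilon$ rather than $1$. The uninformed expert fails with probability close to $1$ on a dense set, rather than almost surely on a co-meager set. We do not know whether either conclusion can be strengthened in this way for the stationary paradigm.

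\section{Proof of Theorem~\ref{thm:dense}}

\subsection{Preliminaries}

Let $\sigma$ be an extreme point of $\Gamma$ and let $\nu\in\Gamma$. By Choquet's theorem $\nu$ is a mixture of extreme points, and every extreme point other than $\sigma$ gives probability zero to $\{L=\sigma\}$. Thus
\begin{equation}\label{eq:atom}
\nu(B\cap\{L=\sigma\})=\nu(L=\sigma)\,\sigma(B)\quad\text{for every Borel set }B.
\end{equation}
So $\nu-\nu(L=\sigma)\sigma$ is a nonnegative measure that is singular to $\sigma$. In particular, distinct extreme points are mutually singular. By the martingale convergence theorem for likelihood ratios,
\begin{equation}\label{eq:limit}
\frac{\nu(x^n)}{\sigma(x^n)}\longrightarrow\nu(L=\sigma)\quad\text{for $\sigma$-almost every }x.
\end{equation}

The next lemma is a finite-time form of~\eqref{eq:atom} that is uniform in $\nu$. For stationary theories it is a relative of the maximal ergodic inequality.

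\begin{lemma}\label{lem:dini}
Let $\sigma$ be an extreme point of $\Gamma$, let $\mathcal B$ be a finite family of clopen sets and let $\gamma>0$. There is a clopen set $C$ with $\sigma(C)\ge1-\gamma$ such that
\[
\nu(B)\ge\sigma(B)\nu(C)-\gamma\quad\text{for all }\nu\in\Gamma\text{ and }B\in\mathcal B.
\]
\end{lemma}

\begin{proof}
Choose a compact $K\subseteq\{L=\sigma\}$ with $\sigma(K)\ge1-\gamma$, and clopen sets $C_n$ that decrease to $K$. For $B\in\mathcal B$, the continuous functions $\nu\mapsto(\sigma(B)\nu(C_n)-\nu(B))^+$ decrease to $(\sigma(B)\nu(K)-\nu(B))^+$, which vanishes on $\Gamma$ by~\eqref{eq:atom}. By Dini's theorem the convergence is uniform on $\Gamma$. Take $C=C_n$ with $n$ large.
\end{proof}

The theorem follows from the next proposition.

\begin{proposition}\label{prop:block}
Let $\sigma^*\in\cP$ and $t^*\in\N$, and let $\alpha$ be the reciprocal of an integer greater than $7$. There is a prequential test that accepts the data generating process in $\Gamma$ with probability $1-7\alpha$, such that for every strategy $\zeta$ some $\mu\in\cP$ satisfies $\|\mu-\sigma^*\|_{t^*}\le\alpha$ and $\Pi(\zeta,\mu)\le3\alpha$.
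\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Take a sequence $(\sigma^*_j)$ in which every member of a countable dense subset of $\cP$ appears infinitely often, and numbers $\alpha_j$ as above with $\sum_j7\alpha_j\le\epsilon$. Let $T_j$ be the test of Proposition~\ref{prop:block} for $(\sigma_j^*,j,\alpha_j)$, and let $T$ reject when some $T_j$ does. Then $T$ accepts the data generating process with probability $1-\epsilon$. Given $\zeta$, we obtain $\mu_j\in\cP$ with $\|\mu_j-\sigma_j^*\|_j\le\alpha_j$ on which $\zeta$ passes $T$ with probability at most $3\alpha_j$. Every tail of the sequence $(\mu_j)$ is dense in $\cP$.
\end{proof}

In the rest of this section we prove Proposition~\ref{prop:block}. Put
\begin{equation}\label{eq:parameters}
\eta=\alpha^2,\qquad\beta=\alpha^3,\qquad D=100\alpha^{-9},\qquad J=\alpha\beta D,\qquad\delta=\frac{\alpha\beta}{10D^2}.
\end{equation}
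Both $D$ and $J$ are integers.

\subsection{A tree of imitators}

A \emph{node} is a sequence $c$ of natural numbers of length $|c|\le D$. It is \emph{internal} if $|c|<D$, and then its children are the sequences $ck$ with $k\in\N$. Fix numbers $\gamma_c>0$ with $\sum_c\gamma_c\le\delta$.

To each node we attach a process $\sigma_c$ and an event $H_c$, which says that at time $t_c$ the data point to $c$. The children of $c$ imitate, for longer and longer times, a mixture $R_c$ that gives weight $\beta$ to $\sigma_c$. Ergodic processes that mislead the observer for a long time are a familiar tool in negative results on prediction (Bailey (1976), Ryabko (1988)). Here they also yield property (e), which restricts every theory in the paradigm.

\begin{lemma}\label{lem:tree}
One can attach to every node $c$ a theory $\sigma_c\in\cP$, a time $t_c$ and an event $H_c$ determined by time $t_c$, and to every internal node a theory $R_c$ and a time $n_c>t_c$, such that $\sigma_\emptyset=\sigma^*$, $t_\emptyset=t^*$ and the following hold. In \textup{(b)--(e)} the node $c$ is internal.
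\begin{enumerate}
\item[(a)] $\sigma_c(H_c)\ge1-3\delta|c|$, and $\sigma_c(x^{t_c})>0$ for all $x\in H_c$.
\item[(b)] $R_c\ge\beta\sigma_c$, and $R_c(h)\ge(1-\delta)\sigma_c(h)$ for all $h\in S^{t_c}$.
\item[(c)] With $\sigma_c$-probability at least $1-\delta$,
\[
R_c(x^{n_c}\mid x^{t_c})\le(1+\eta/2)\,\beta\,\sigma_c(x^{n_c}\mid x^{t_c}).
\]
\item[(d)] The events $H_{ck}$, $k\in\N$, are disjoint subsets of $H_c$. Moreover $t_{ck}\ge n_c+k$ and $\|\sigma_{ck}-R_c\|_{n_c+k}\le\delta$.
\item[(e)] For every $\nu\in\Gamma$ and every $u\in S^{n_c}$,
\[
\nu(u)\ge\lambda_c\,\sigma_c(u)+M_c\,R_c(u),
\]
where $\lambda_c=\nu(L=\sigma_c)$ and $M_c=\bigl((1-\delta)\sum_k\nu(H_{ck})-\gamma_c\bigr)^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
The closure of $\cP$ is convex and is not a single point, so it has no isolated points. Hence every neighborhood of a point of this closure contains infinitely many members of $\cP$.

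Let $H_\emptyset=\{x:\sigma^*(x^{t^*})>0\}$. Suppose that $c$ is internal and that $\sigma=\sigma_c$, $t=t_c$ and $H_c$ have been chosen and satisfy (a). Choose $\rho\in\cP\setminus\{\sigma\}$ so close to $\sigma$ that $\rho(h)\ge(1-\delta)\sigma(h)$ for all $h\in S^t$, and put
\[
R=R_c=\beta\sigma+(1-\beta)\rho.
\]
Then (b) holds, and $R$ lies in the closure of $\cP$. By~\eqref{eq:limit}, $\sigma$-almost surely
\[
\frac{R(x^n\mid x^t)}{\sigma(x^n\mid x^t)}\longrightarrow\beta\,\frac{\sigma(x^t)}{R(x^t)}\le\frac\beta{1-\delta}<(1+\eta/2)\beta.
\]
So (c) holds for a large enough $n=n_c>t$.

Let $U=\{u\in S^n:R(u)>0\}$ and $\gamma=\frac12\gamma_c\min_{u\in U}R(u)$. By induction on $k$ we choose $\sigma_{ck}\in\cP$ with $\|\sigma_{ck}-R\|_{n+k}\le\delta$, and disjoint clopen sets $G_k$, such that
\begin{equation}\label{eq:G}
(\sigma+\rho)(G_k)\le\gamma2^{-k-1},\qquad\sigma_{ck}(u\cap G_k)\ge(1-\delta)R(u)\quad(u\in U).
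\end{equation}
Indeed, the clopen set $G=\bigcup_{j<k}G_j$ has $R(G)<\gamma$, so $R(u\setminus G)>(1-\delta)R(u)$ for $u\in U$. Choose $\sigma_{ck}\in\cP\setminus\{\sigma,\rho\}$ so close to $R$ that $\|\sigma_{ck}-R\|_{n+k}\le\delta$ and $\sigma_{ck}(u\setminus G)>(1-\delta)R(u)$ for $u\in U$. Since $\sigma_{ck}$ is singular to $\sigma+\rho$, there are clopen sets with $\sigma_{ck}$-measure arbitrarily close to $1$ and $(\sigma+\rho)$-measure arbitrarily close to $0$. Removing $G$ from such a set gives $G_k$.

By Lemma~\ref{lem:dini} there is a clopen set $C_k$ with $\sigma_{ck}(C_k)\ge1-\delta$ such that
\begin{equation}\label{eq:C}
\nu(u\cap G_k)\ge\sigma_{ck}(u\cap G_k)\,\nu(C_k)-\gamma2^{-k-1}\qquad(\nu\in\Gamma,\ u\in U).
\end{equation}
Choose $t_{ck}\ge n+k$ such that $H_c\cap G_k\cap C_k$ is determined by time $t_{ck}$. Let $H_{ck}$ be this set with its $\sigma_{ck}$-null cylinders of length $t_{ck}$ removed. Then (d) holds. So does (a) for $ck$, because by~\eqref{eq:G} and (b),
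\[
\sigma_{ck}(H_{ck})\ge(1-\delta)R(H_c)-\delta\ge(1-\delta)^2\sigma(H_c)-\delta\ge\sigma(H_c)-3\delta.
\]

Finally, let $\nu\in\Gamma$. The measure $\nu-\lambda_c\sigma$ is nonnegative, which proves (e) if $M_c=0$ or $u\notin U$. Otherwise, since the sets $G_k$ are disjoint, \eqref{eq:G} and~\eqref{eq:C} give
\[
\nu(u)-\lambda_c\sigma(u)\ge\sum_k\bigl(\nu(u\cap G_k)-\sigma(G_k)\bigr)\ge(1-\delta)R(u)\sum_k\nu(H_{ck})-2\gamma\ge M_cR(u).\qedhere
\]
\end{proof}

\subsection{The test}

The number $\nu(x^n)=\prod_{i<n}p_i[x_i]$ is a function of Alice's record. We define the test in terms of these numbers and of $x$, so it is prequential. It rejects if one of the numbers is zero.

Say that $x$ \emph{visits} $c$ if $x\in H_c$. By (d) the visited nodes, if there are any, form a path from the root. For a visited internal node $c$ define
\[
e_c=\frac{R_c(x^{n_c}\mid x^{t_c})}{\nu(x^{n_c}\mid x^{t_c})},\qquad
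\Lambda_c(n)=\frac{\nu(x^n\mid x^{t_c})}{\sigma_c(x^n\mid x^{t_c})}\quad(n\ge t_c),
\]
where $\Lambda_c(n)=\infty$ if its denominator vanishes. For any visited node $c$ let $W_c$ be the product of $e_b$ over the proper ancestors $b$ of $c$. Say that there is a \emph{dip} at a visited internal node $c$ if $\Lambda_c(n)<2\eta\beta$ for some $n\ge t_c$. Roughly, a dip means that Bob was nearly sure that the data would not follow $\sigma_c$ for as long as they did.

The test rejects in each of the following cases, and passes Bob otherwise.
\begin{enumerate}
\item[(T1)] $W_c\ge1/\alpha$ at some visited node $c$.
\item[(T2)] There are dips at $J$ or more nodes.
\item[(T3)] For some visited internal node $c$ we have $L(x)=\sigma_c$ and $\Lambda_c(n_c)\le(1+\eta)\beta$, and there is no dip at $c$.
\end{enumerate}
These are Borel conditions. Rule (T1) is a likelihood ratio test against the tester's own alternative, as in Stewart (2011).

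\subsection{The informed expert}

\begin{lemma}\label{lem:informed}
Every $\nu\in\Gamma$ satisfies $\nu(A_\nu)\ge1-7\alpha$.
\end{lemma}

\begin{proof}
Call a cylinder $h\in S^{t_c}$ with $h\subseteq H_c$ and $\nu(h)>0$ an \emph{entrance} of $c$. Put $m_i=\sum_{|c|=i}\nu(H_c)$. By (d), $m_i\le1$.

\emph{Rule} (T1). Let $V_i=W_c$ if $x$ visits a node $c$ of length $i$, and let $V_i=0$ if there is no such node. On an entrance $h$ of an internal node $c$ the variable $W_c$ is constant, and $\E_\nu[e_c\mid h]\le1$. Thus $(V_i)$ is a nonnegative supermartingale for the filtration whose $i$-th member is generated by the entrances of the nodes of length at most $i$. Since $V_0\le1$, Ville's maximal inequality shows that (T1) has probability at most $\alpha$.

\emph{Rule} (T2). Let $h$ be an entrance of an internal node $c$. The minimal extensions $w$ of $h$ that satisfy $\nu(w\mid h)<2\eta\beta\,\sigma_c(w\mid h)$ are disjoint cylinders. Summing over them and over $h$, we see that a dip at $c$ has probability at most $2\eta\beta\,\nu(H_c)$. The expected number of dips is therefore at most $2\eta\beta D$, and (T2) has probability at most $2\eta\beta D/J=2\alpha$.

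\emph{Rule} (T3). Call an entrance $h$ of an internal node $c$ \emph{exposed} if the set of $x\in h$ for which (T3) applies at $c$ has positive $\nu$-measure. Fix an exposed $h$ and put $\ell=\nu(h)/\sigma_c(h)$. By~\eqref{eq:atom} the set just mentioned has positive $\sigma_c$-measure, so it contains a point $x$ at which~\eqref{eq:limit} holds for $\sigma_c$. At this point $\Lambda_c(n)\to\lambda_c/\ell$ and there is no dip. Hence
\[
\lambda_c\ge2\eta\beta\ell.
\]
On the other hand, (e), (b) and the bound on $\Lambda_c(n_c)$ give, for $u=x^{n_c}$,
\[
\lambda_c+\beta M_c\le\frac{\nu(u)}{\sigma_c(u)}\le(1+\eta)\beta\ell.
\]
It follows that $M_c\le(1-\eta)\ell$ and $\lambda_c\le2\beta\ell$. That is, every exposed entrance satisfies
\begin{equation}\label{eq:exposed}
M_c\,\sigma_c(h)\le(1-\eta)\nu(h),\qquad\lambda_c\,\sigma_c(h)\le2\beta\,\nu(h).
\end{equation}
Every $h\in S^{t_c}$, exposed or not, satisfies $\nu(h)\ge M_cR_c(h)\ge(1-\delta)M_c\sigma_c(h)$, by (e) and (b). Let $X_c$ be the union of the exposed entrances of $c$. We sum over the cylinders $h\in S^{t_c}$ contained in $H_c$, using the first inequality of~\eqref{eq:exposed} for the exposed ones. With (a) this gives
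\[
\nu(H_c)-\eta\,\nu(X_c)\ge(1-\delta)\,\sigma_c(H_c)\,M_c\ge(1-4\delta D)\sum_k\nu(H_{ck})-\gamma_c.
\]
The sum of these inequalities over all internal nodes telescopes:
\[
\eta\sum_c\nu(X_c)\le\sum_{i<D}(m_i-m_{i+1})+4\delta D^2+\delta\le2.
\]
By~\eqref{eq:atom} and the second inequality of~\eqref{eq:exposed}, the probability of (T3) is at most
\[
\sum_c\lambda_c\,\sigma_c(X_c)\le2\beta\sum_c\nu(X_c)\le\frac{4\beta}\eta=4\alpha.\qedhere
\]
\end{proof}

\subsection{The uninformed expert}

The following lemma completes the proof of Proposition~\ref{prop:block}.

\begin{lemma}\label{lem:uninformed}
For every strategy $\zeta$ there is a node $c$ with $\|\sigma_c-\sigma^*\|_{t^*}\le\alpha$ and $\Pi(\zeta,\sigma_c)\le3\alpha$.
\end{lemma}

\begin{proof}
\emph{Step 1: a branch that outlasts Bob.}
We choose nodes $c_0=\emptyset,c_1,\dots,c_D$ in turn, and write $\sigma_i,t_i,H_i,\dots$ for $\sigma_{c_i},t_{c_i},H_{c_i},\dots$. The quantities $W_i$ and $\Lambda_i(n)$ are defined on the set
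\[
O_i=\{(\nu,x):x\in H_i,\ \nu(x^{t_i})>0\}.
\]
Given $c_i$ with $i<D$, consider the event that $(\nu,x)\in O_i$ and that $\Lambda_i(n)<2\eta\beta$ holds for some $n\ge t_i$ but for no $n\in[t_i,N]$. These events decrease to the empty set as $N\to\infty$. Choose $k_i\in\N$ such that for $N=N_i:=n_i+k_i$ the event has $\zeta\otimes\sigma_i$-probability at most $\delta$. We call this event a \emph{late dip}. Put $c_{i+1}=c_ik_i$.

By (b) and (d),
\[
t_i<n_i\le N_i\le t_{i+1},\qquad\|R_i-\sigma_i\|_{t_i}\le\delta,\qquad\|\sigma_{i+1}-R_i\|_{N_i}\le\delta.
\]
In particular $\|\sigma_i-\sigma^*\|_{t^*}\le2D\delta\le\alpha$ for all $i$. It suffices to show that the average of $\Pi(\zeta,\sigma_i)$ over $0\le i<D$ is at most $3\alpha$.

\emph{Step 2: a common reference process.}
Define a theory $Q$ as follows. Draw $x^{t_0}$ from $\sigma_0$. For each $i<D$, continue up to time $N_i$ according to $R_i(\cdot\mid x^{t_i})$, and then up to time $t_{i+1}$ according to $\sigma_{i+1}(\cdot\mid x^{N_i})$. Continue arbitrarily after time $t_D$ and whenever a conditional distribution is undefined. Applying the same transition kernel to two measures does not increase their total variation distance, so
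\[
\|Q-R_i\|_{N_i}\le\|Q-\sigma_i\|_{t_i}+\delta,\qquad\|Q-\sigma_{i+1}\|_{t_{i+1}}\le\|Q-R_i\|_{N_i}+\delta.
\]
Hence $\|Q-R_i\|_{N_i}\le2D\delta$. Since $\beta\sigma_i\le R_i$, every Borel set $E$ of pairs $(\nu,x)$ that depends on $x$ only through $x^{N_i}$ satisfies
\begin{equation}\label{eq:transfer}
\beta\,(\zeta\otimes\sigma_i)(E)\le(\zeta\otimes Q)(E)+2D\delta.
\end{equation}

\emph{Step 3: the two ways to escape} (T3).
For $i<D$ define
\begin{align*}
B_i&=O_i\cap\bigl\{W_i<1/\alpha\text{ and }\nu(x^{n_i}\mid x^{t_i})>(1+\eta/3)R_i(x^{n_i}\mid x^{t_i})\bigr\},\\
E_i&=O_i\cap\bigl\{\Lambda_i(n)<2\eta\beta\text{ for some }n\in[t_i,N_i]\bigr\},\\
E_i'&=E_i\cap\bigl\{\text{fewer than $J$ of }E_0,\dots,E_{i-1}\text{ occur}\bigr\}.
\end{align*}
These sets depend on $x$ only through $x^{N_i}$. Outside a set of $\zeta\otimes\sigma_i$-probability at most $(3D+2)\delta$, we have $x\in H_i$ and $L(x)=\sigma_i$, the inequality in (c) holds, and there is no late dip. Suppose that in addition $\nu$ passes over $x$. As (T3) does not apply, either $\Lambda_i(n_i)>(1+\eta)\beta$ or there is a dip at $c_i$. In the first case $(\nu,x)\in B_i$, because $(1+\eta/2)(1+\eta/3)\le1+\eta$ and (T1) does not apply. In the second case $(\nu,x)\in E_i'$, because the dip is not late and (T2) does not apply. By~\eqref{eq:transfer},
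\begin{equation}\label{eq:escape}
\Pi(\zeta,\sigma_i)\le\frac1\beta\Bigl((\zeta\otimes Q)(B_i)+(\zeta\otimes Q)(E_i')+9D\delta\Bigr).
\end{equation}

\emph{Step 4: neither escape can be used often.}
No pair belongs to more than $J$ of the sets $E_i'$. Therefore
\begin{equation}\label{eq:dips}
\sum_{i<D}(\zeta\otimes Q)(E_i')\le J.
\end{equation}

Now fix $\nu$, and regard $O_i$ and $B_i$ as sets of realizations. Let
\[
r_i=\frac{\nu(x^{n_i}\mid x^{t_i})}{R_i(x^{n_i}\mid x^{t_i})}\quad\text{on }O_i,\qquad r_i=0\quad\text{elsewhere},\qquad Y_i=\prod_{j<i}\sqrt{r_j}.
\]
On $O_i$, the $Q$-conditional distribution of $x^{n_i}$ given $x^{t_i}$ is $R_i(\cdot\mid x^{t_i})$. So $r_i$ is defined $Q$-almost surely and $\E_Q[r_i\mid x^{t_i}]\le1$. On $B_i$ we have $r_i>1+\eta/3\ge(1+\eta/7)^2$. The identity $\sqrt r=\frac12(1+r)-\frac12(\sqrt r-1)^2$ now yields
\[
\E_Q\bigl[\sqrt{r_i}\bigm|x^{t_i}\bigr]\le1-\frac{\eta^2}{98}\,Q(B_i\mid x^{t_i}).
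\]
The variable $Y_i$ is determined by time $t_i$, and $Y_i=W_i^{-1/2}>\sqrt\alpha$ almost surely on $B_i$. Hence
\[
\E_QY_i-\E_QY_{i+1}\ge\frac{\eta^2}{98}\,\E_Q[Y_i\mathbf 1_{B_i}]\ge\frac{\eta^2\sqrt\alpha}{98}\,Q(B_i).
\]
Since $Y_0=1$ and $Y_D\ge0$, summing over $i$ and integrating over $\nu$ gives
\begin{equation}\label{eq:hellinger}
\sum_{i<D}(\zeta\otimes Q)(B_i)\le\frac{98}{\eta^2\sqrt\alpha}.
\end{equation}

From \eqref{eq:escape}, \eqref{eq:dips}, \eqref{eq:hellinger} and~\eqref{eq:parameters},
\[
\frac1D\sum_{i<D}\Pi(\zeta,\sigma_i)\le\frac{98}{\eta^2\sqrt\alpha\,\beta D}+\frac J{\beta D}+\frac{9D\delta}\beta\le3\alpha.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:closed}}

Bob will disclose a theory in $\Gamma$ one marginal at a time, while he learns the true extreme point from the data. We find his strategy through a game that combines two earlier ideas: the betting game of Martin (1998), and the device of announcing lotteries in advance, which Shmaya (2011) used for games with delayed monitoring.

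Let $\cE$ be the compact set of extreme points of $\Gamma$. Write $\nu|_n$ for the marginal of $\nu$ on $S^n$, and put $\Gamma_n=\{\nu|_n:\nu\in\Gamma\}$. We may assume that $\epsilon<1$. Fix $\delta>0$ with $5\delta<\theta$ and $\epsilon+3\delta<1$, and put $\delta_k=\delta2^{-k-1}$ for $k\in\N$.

\subsection{Preliminaries}

We use two known theorems. The first is Borel determinacy: in an infinite two-player game of perfect information with arbitrary discrete sets of moves and a Borel winning set, one of the players has a winning strategy (Kechris (1995), Theorem 20.5). The second is the minimax theorem of Fan (1953): if $X$ is compact and convex, $Y$ is convex, and $f:X\times Y\to\mathbb R$ is continuous and concave in $x$ and convex in $y$, then $\max_x\inf_yf=\inf_y\max_xf$.

\subsubsection*{An interior theory}
For each $n$ choose a member of $\Gamma$ whose marginal on $S^n$ lies in the relative interior of $\Gamma_n$. Let $\nu^\circ\in\Gamma$ be a mixture of these theories with positive weights. Then $\nu^\circ|_n$ lies in the relative interior of $\Gamma_n$ for every $n$. So there are numbers $s_n\in(0,1]$ such that, for all $\pi,\pi'\in\Gamma$ and $a>0$,
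\begin{equation}\label{eq:interior}
a\|\pi-\pi'\|_n\le s_n\quad\Longrightarrow\quad\bigl(\nu^\circ+a(\pi-\pi')\bigr)\big|_n\in\Gamma_n.
\end{equation}

\subsubsection*{Coding the extreme points}

\begin{lemma}\label{lem:estimate}
For every $n$ and every $\gamma>0$ there is a map $f:\Omega\to[0,1]^{S^n}$, depending on finitely many coordinates, such that $\int\bigl|f(x)-\mu|_n\bigr|_\infty\,\mu(\mathrm dx)\le\gamma$ for all $\mu\in\cE$.
\end{lemma}

\begin{proof}
For $\lambda\in\Delta(\cE)$ put $\Phi(\lambda,f)=\iint|f(x)-\mu|_n|_\infty\,\mu(\mathrm dx)\lambda(\mathrm d\mu)$. This is continuous and affine in $\lambda$ and convex in $f$. By identifiability it equals $\int|f(x)-L(x)|_n|_\infty\,\nu(\mathrm dx)$, where $\nu=\int\mu\,\lambda(\mathrm d\mu)$. Functions of finitely many coordinates are dense in $L^1(\nu)$, so $\inf_f\Phi(\lambda,f)=0$. Since $\Delta(\cE)$ is compact, Fan's theorem gives $\inf_f\max_\lambda\Phi(\lambda,f)=0$.
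\end{proof}

\begin{lemma}\label{lem:code}
For every $n$ and every $\gamma>0$ there are a time $n'>n$, a finite family $(K_z)_{z\in Z}$ of closed subsets of $\cE$ of $\|\cdot\|_n$-diameter at most $\gamma$, a finite set of seeds $\omega$, and maps $F_\omega:\cE\to Z$ and $\widehat F_\omega:S^{n'}\to Z$ with the following properties. For every $\mu\in\cE$ and every seed, $\mu\in K_{F_\omega(\mu)}$. If the seed is uniform and $x$ is drawn independently from $\mu$, then $\widehat F_\omega(x^{n'})=F_\omega(\mu)$ with probability at least $1-\gamma$.
\end{lemma}

\begin{proof}
Let $d=|S|^n$ and $g=\gamma/d$, and choose an integer $M\ge2d/\gamma$. For $\omega\in\{0,\dots,M-1\}$, round each coordinate of a vector in $[0,1]^{S^n}$ down to the grid $g(\mathbb Z+\omega/M)$. Let $Z$ be the finite set of vectors so obtained, and put
\[
K_z=\{\mu\in\cE:z_w\le\mu(w)\le z_w+g\text{ for all }w\in S^n\}.
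\]
By Lemma~\ref{lem:estimate} and Markov's inequality there are $n'>n$ and a function $f$ of $x^{n'}$ such that $|f(x)-\mu|_n|_\infty<g/M$ with $\mu$-probability at least $1-\gamma/2$, for all $\mu\in\cE$. Let $F_\omega(\mu)$ and $\widehat F_\omega(x^{n'})$ be the roundings of $\mu|_n$ and of $f(x)$. Two numbers at distance less than $g/M$ are rounded differently for at most one seed. So the probability of disagreement is at most $\gamma/2+d/M\le\gamma$.
\end{proof}

Put $n_0=0$ and $n_1=1$. Let $Z_0$ be a singleton whose associated closed set is $\cE$. For $k\ge1$, apply Lemma~\ref{lem:code} with $n=n_k$ and $\gamma=\delta_ks_{n_k}$ to obtain $n_{k+1}$, $Z_k$, $F^k_\omega$ and $\widehat F^k_\omega$.

A sequence $z_{\le k}=(z_0,\dots,z_k)\in Z_0\times\dots\times Z_k$ is \emph{admissible} if $K_{z_0}\cap\dots\cap K_{z_k}\ne\emptyset$. In that case fix a member $\mu(z_{\le k})$ of this intersection. Every admissible sequence has an admissible continuation. An infinite sequence $z$ is admissible if all its initial segments are. By compactness, $\bigcap_kK_{z_k}$ then consists of a single point $\mu_z$, which depends continuously on $z$. For each admissible $z_{<k}=(z_0,\dots,z_{k-1})$ fix a finite set of distributions over the admissible continuations $z_k$ that is $\delta_k$-dense in total variation. Call its members \emph{lotteries}.

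\subsection{Proof}

Bob and Nature play the following game. Bob starts with capital $v_{-1}=1-\epsilon-3\delta$. The lottery $q_0$ on $Z_0$ and the marginal $a_0\in\Gamma_0$ are trivial. When round $k\in\N$ begins, an admissible $z_{<k}$ has been chosen and a lottery $q_k(\cdot\mid z_{<k})$ has been announced. The round has three moves.
\begin{enumerate}
\item For every admissible continuation $y\in Z_k$, Nature announces a lottery $q_{k+1}(\cdot\mid z_{<k},y)$.
\item Bob announces a marginal $a_{k+1}\in\Gamma_{n_{k+1}}$ that extends $a_k$. He also chooses a \emph{bet}, which is a $[0,1]$-valued function $b$ of $y$ with $\sum_yq_k(y\mid z_{<k})b(y)\ge v_{k-1}$.
\item Nature chooses an admissible continuation $z_k$, and the capital becomes $v_k=b(z_k)$.
\end{enumerate}
By compactness of $\Gamma$, the marginals $a_k$ determine a theory $\nu\in\Gamma$. Bob wins if
\begin{equation}\label{eq:win}
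\mu_z(A_\nu)\ge\limsup_kv_k.
\end{equation}
The pair $(\nu,\mu_z)$ depends continuously on the play, and $(\nu,\mu)\mapsto\mu(A_\nu)$ is Borel. So the game is determined.

\begin{lemma}\label{lem:win}
Bob has a winning strategy.
\end{lemma}

\begin{proof}
Suppose that Nature has one, and fix it. It never chooses $z_k$ with $b(z_k)=0$, since Bob would then win by betting zero forever.

By induction on $k$ we declare each admissible $z_{<k}$ \emph{live} or \emph{dead}. A live sequence comes with a position at the start of round $k$ that is consistent with Nature's strategy and in which she has chosen $z_{<k}$. We let $w(z_{<k})$ be the capital in that position. Bob's marginals $a_0,\dots,a_k$ will be the same in all these positions. A dead sequence has $w=1$, and its continuations are dead. The empty sequence is live.

\emph{The marginals.} Suppose that the sequences $z_{<k}$ have been treated. Nature's strategy supplies the lotteries $q_{k+1}(\cdot\mid z_{<k},y)$ for live $z_{<k}$. Choose them arbitrarily for dead $z_{<k}$. The lotteries chosen so far determine a distribution $P$ of $z_{\le k+1}$. For $j\le k+1$ put
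\[
\pi_j=\sum_{z_{\le j}}P(z_{\le j})\,\mu(z_{\le j})\in\Gamma.
\]
Both $\mu(z_{\le k})$ and $\mu(z_{\le k+1})$ lie in $K_{z_k}$, so $\|\pi_k-\pi_{k+1}\|_{n_k}\le\delta_ks_{n_k}$. By~\eqref{eq:interior} there is $\xi_k\in\Gamma$ that agrees on $S^{n_k}$ with $\nu^\circ+(1-\delta)(\pi_k-\pi_{k+1})/\delta_k$. The theories
\[
\nu_j=(1-\delta)\pi_j+\sum_{i<j}\delta_i\xi_i+\sum_{i\ge j}\delta_i\nu^\circ\in\Gamma\qquad(j\le k+1)
\]
then satisfy $\nu_{k+1}|_{n_k}=\nu_k|_{n_k}$. In every live position let Bob announce $a_{k+1}=\nu_{k+1}|_{n_{k+1}}$. This extends $a_k=\nu_k|_{n_k}$.

\emph{The bets.} Fix a live $z_{<k}$. For each admissible continuation $y$, let $b^*(y)$ be the infimum of $b(y)$ over the bets $b$ to which Nature replies $y$, with $b^*(y)=1$ if there are none. For $s>0$ the function $b=(b^*-s)^+$ is not a legal bet, since Nature's reply $y$ would satisfy $0<b(y)<b^*(y)$. Letting $s\to0$ gives
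\[
\sum_yq_k(y\mid z_{<k})\,b^*(y)\le w(z_{<k}).
\]
If some bet draws the reply $y$, choose one with $b(y)\le b^*(y)+\delta_k$, and declare $(z_{<k},y)$ live with the resulting position. Otherwise declare it dead. This completes the induction.

The lotteries define a distribution $P$ on infinite admissible sequences. The variables $w_k=w(z_{\le k})\in[0,1]$ satisfy $\E_P[w_k\mid z_{<k}]\le w_{k-1}+\delta_k$, where $w_{-1}=v_{-1}$. So they converge almost surely, and $\E_P\lim w_k\le v_{-1}+\delta$. The theories $\nu_k$ converge to
\[
\nu=(1-\delta)\int\mu_z\,P(\mathrm dz)+\sum_k\delta_k\xi_k\in\Gamma,
\]
and $\nu|_{n_k}=a_k$ for all $k$. If all initial segments of $z$ are live, they describe a play that Nature wins and in which Bob discloses $\nu$, so $\mu_z(A_\nu)<\limsup w_k$. Otherwise $\mu_z(A_\nu)\le1=\lim w_k$. Therefore
\[
\nu(A_\nu)\le\E_P\lim w_k+\delta\le v_{-1}+2\delta<1-\epsilon.
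\]
This contradicts the assumption that the test accepts the data generating process in $\Gamma$ with probability $1-\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Fix a winning strategy for Bob. A \emph{plan} $q$ specifies a lottery $q_k(\cdot\mid z_{<k})$ for every $k$ and every admissible $z_{<k}$. The plans form a compact space, being a countable product of finite sets. A plan $q$ and an infinite admissible sequence $z$ specify Nature's moves, and hence a play. Denote Bob's marginals, capital and theory in this play by $a_{k+1}(q,z_{<k})$, $v_k(q,z)$ and $\nu(q,z)$. The first two depend on finitely many coordinates of $q$.

Consider any finitely supported distribution of pairs $(z,m)$, where $z$ is admissible and $m\in\N$. Choose a plan in which $q_k(\cdot\mid z_{<k})$ is within $\delta_k$ of the conditional distribution of $z_k$ given $z_{<k}$ and $\{m\ge k\}$, whenever this is defined. For a fixed plan, the capital $v_{k-1}$ and the bet in round $k$ depend only on $z_{<k}$. Hence
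\[
\E\,v_m(q,z)=v_{-1}+\sum_k\E\bigl[\mathbf 1_{\{m\ge k\}}(v_k-v_{k-1})\bigr]\ge v_{-1}-\delta.
\]
By Fan's theorem there is a distribution $\kappa$ over plans with $\int v_m(q,z)\,\kappa(\mathrm dq)\ge v_{-1}-\delta$ for all $z$ and $m$. From~\eqref{eq:win} and Fatou's lemma,
\begin{equation}\label{eq:kappa}
\int\mu_z\bigl(A_{\nu(q,z)}\bigr)\,\kappa(\mathrm dq)\ge v_{-1}-\delta\quad\text{for every admissible }z.
\end{equation}

Bob's forecasting strategy is as follows. He draws $q$ from $\kappa$, and independent uniform seeds $\omega_1,\omega_2,\dots$. Let $\hat z_0$ be the element of $Z_0$. For $k\ge1$ he computes $\hat z_k=\widehat F^k_{\omega_k}(x^{n_{k+1}})$ at time $n_{k+1}$. In each period $n$ with $n_k\le n<n_{k+1}$ he forecasts according to the marginal $a_{k+1}(q,\hat z_{<k})$, conditioned on $x^n$. If $\hat z_{<k}$ is not admissible or the conditional distribution is undefined, he forecasts uniformly. These forecasts define a theory that depends continuously on the plan and the seeds. Let $\zeta$ be its distribution.

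Let the data be generated by $\mu\in\cE$, and put $z_0=\hat z_0$ and $z_k=F^k_{\omega_k}(\mu)$ for $k\ge1$. The random sequence $z$ is admissible, satisfies $\mu_z=\mu$, and is independent of $(q,x)$. By~\eqref{eq:kappa}, $x\in A_{\nu(q,z)}$ with probability at least $v_{-1}-\delta$. By Lemma~\ref{lem:code}, $\hat z=z$ with probability at least $1-\delta$. When both events occur, Bob's forecasts along $x$ are exactly those of $\nu(q,z)$, and he passes because the test is prequential. Thus
\[
\Pi(\zeta,\mu)\ge v_{-1}-2\delta=1-\epsilon-5\delta\quad\text{for all }\mu\in\cE.
\]
By Choquet's theorem the same bound holds for all $\mu\in\Gamma$. Since $5\delta<\theta$, the test is $(\epsilon+\theta)$-manipulable.
\end{proof}

\section{Testing and learning}

Sandroni and Shmaya (2013) observed that learning to forecast well and passing tests are different abilities. The stationary paradigm separates them even for a Bob who need not commit to the paradigm. There are forecasting schemes whose errors tend to zero in Ces\`aro mean on every ergodic process (Bailey (1976), Ornstein (1978)). The forecasts of a stationary theory approach those of the realized ergodic component in the same sense, and need not do so in the sense of ordinary convergence (Al-Najjar and Shmaya (2014)). Nevertheless the test of Theorem~\ref{thm:stationary} is likely to pass each stationary theory on its own data, and is likely to reject each universal scheme on some Markov chain.

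The kind of learning that Bob uses in Theorem~\ref{thm:closed} is learning at a uniform rate. For an identifiable paradigm, the conclusion of Lemma~\ref{lem:estimate} is in fact equivalent to closedness of $\cE$. To see the remaining implication, let $R=\int\mu\,\lambda(\mathrm d\mu)$ lie in the closure of $\cE$, where $\lambda$ is carried by $\cE$. By continuity the bound of the lemma holds for $R$ as well, and the triangle inequality gives $\int|\mu|_n-R|_n|_\infty\,\lambda(\mathrm d\mu)\le2\gamma$. Since $n$ and $\gamma$ are arbitrary, $\lambda$ is the point mass at $R$, so $R\in\cE$.

Thus an uninformed expert who knows in advance how long he must wait to learn the parameter can pass every prequential test that protects the informed one. Under stationarity he still learns the parameter, but he cannot know when he has done so, and the test of Theorem~\ref{thm:stationary} exploits this.

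\end{document}
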